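# THE MINIMAL WORK OF INEXACT FIXED POINT SOLVERS AT HIGH ACCURACY, WITH AND WITHOUT TIGHTENING TOLERANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much work inexact evaluations of $g$ can save when $x=g(x)$ is solved in $\mathbb R^n$ to high accuracy. The mapping may be non-contractive. We assume that $g'$ is bounded and Lipschitz continuous and that the means of $g'-I$ over line segments have uniformly bounded inverses. An evaluation with error at most $2^{-d}$ costs $d$, and all other operations are free. To reach a residual $2^{-\ell}$ with $\ell\ge16n$, the least worst-case work of methods that never loosen their tolerance is $2\ell\sqrt n+O(\ell+n\log^2\ell)$. Without this restriction it is $2\ell\log_2(n+1)+O(\ell+n\log^2\ell)$. Thus, as $\ell\to\infty$, solving $n$ equations costs as much as $2\log_2n+O(1)$ evaluations at the final accuracy, and insisting on tightening tolerances raises this number to $2\sqrt n+O(1)$. The upper bounds are attained by deterministic methods. The lower bounds hold for all adaptive randomized methods, even on contractions. In any dimension, the same technique supplies $K$ steps of inexact Anderson acceleration with their required accuracy at work $O(K\log K)$, provided that the residuals decay at most linearly and grow by at most a bounded factor.

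**Key words.** fixed point iteration, inexact Anderson acceleration, non-contractive mapping, variable accuracy, lower complexity bounds

**AMS subject classifications.** 65H10, 65Y20, 68Q17

## 1. Introduction.

In many fixed point problems $x=g(x)$, the value $g(x)$ is itself produced by an iterative solver, and its price grows with the accuracy requested. It is then customary to begin with crude evaluations and to tighten the tolerance as the outer iteration converges. For Anderson acceleration, Toth et al. [11] analyzed inaccurate evaluations of contractive mappings. Xue [15] gave a one-step analysis that also covers non-contractive mappings, with errors proportional to the residual norm, and reported typical savings of 40%–50% of the inner iterations.

A simple count suggests where this figure comes from. A linearly convergent inner solver that starts from scratch needs work proportional to the number of correct digits. If the outer iteration also converges linearly, then the requested digits grow linearly with the step number, and their sum is half of what constant accuracy would cost. This leads to two questions. How much can be saved by the best method whose tolerances tighten? And is tightening the right policy at all?

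Several related problems have been studied. Brent [1] compared methods for one equation in variable precision by their cost in units of one evaluation at the final accuracy. In these units, Newton's method with difference Jacobians and precision doubling costs $2(n+1)$ for $n$ equations. Shamanskii [9] reduced the number of Jacobians by reusing them. For linear systems, Kiełbasiński [6] arranged iterative refinement in a binary cascade of precisions, and van den Eshof, Sleijpen, and van Gijzen [12] used nesting to improve on the limited gain of relaxed Krylov methods. Optimal tolerance schedules for given methods have been derived in [4] and, more recently, in [10, 14], where an error bound that is additive in the tolerances is minimized. Such results do not say what other methods could achieve. The general theory of information whose price depends on its precision is developed in [8], mainly for linear problems. We know of no earlier determination of how the optimal cost of a nonlinear system depends on its dimension.

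In this paper, we answer both questions under the hypotheses on $g$ used in [15], taken on all of $\mathbb R^n$. Let $W(n,\ell)$ be the least total number of binary digits that must be requested to guarantee a residual $2^{-\ell}$. Let $W^\uparrow(n,\ell)$ be the same quantity for methods that never loosen their tolerance. For $\ell\ge16n$, we prove that

$$
\begin{aligned}
2\sqrt n-2-E\ &\le\ W^\uparrow(n,\ell)/\ell\ \le\ 2\sqrt n+3+E,\\
2\log_2(n+1)-5-E\ &\le\ W(n,\ell)/\ell\ \le\ 2\log_2(n+1)+2+E,
\end{aligned}\tag{1.1}
$$

where $E=Cn(\log_2\ell)^2/\ell$ and $C$ depends only on the constants in the hypotheses. For fixed $n$, the term $E$ vanishes as $\ell\to\infty$, and the remaining bounds do not depend on whether $g$ is contractive. In this limit, Shamanskii's method with graded tolerances is optimal among tightening methods up to a bounded number of evaluations. A method that loosens its tolerance repeatedly, and evaluates $g$ away from its iterates, costs exponentially less as a function of $n$.

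The main difficulty is the lower bound. A method may make far more than $n$ evaluations, so the usual device of hiding a new direction at every step is not available. We draw $g$ from a Gaussian distribution with detail on many scales and show that the $(n+1)$-st most accurate evaluation limits the progress of every step.

Section 2 describes the cost model and two tools. Sections 3 and 4 prove the upper and the lower bounds in (1.1), respectively. Section 5 returns to Anderson acceleration and gives an example, and Section 6 concludes.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max\{a,0\}$. All logarithms are to base 2. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\kappa_g$, $L_g$, and $\sigma_g$ below.

## 2. Problem settings and preliminaries.

Let $w(x)=g(x)-x$ be the residual. We fix $\kappa_g>0$, $L_g>0$, and $0<\sigma_g<1$, and we denote by $\mathcal G_n$ the class of mappings with the following properties; cf. [15, Assumption 1].

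**ASSUMPTION 1.** *The mapping $g:\mathbb R^n\to\mathbb R^n$ is differentiable, has a fixed point $x^*$, and satisfies $\|g(0)\|\le1$. For all $x,y\in\mathbb R^n$,*

1. $\|g'(x)\|\le\kappa_g$;
2. $\|g'(x)-g'(y)\|\le L_g\|x-y\|$;
3. $\big\|\big(\int_0^1w'(x+\theta(y-x))\,d\theta\big)^{-1}\big\|\le1/\sigma_g$.

In particular, $\|w'(x)^{-1}\|\le1/\sigma_g$ and $\sigma_g\|x-y\|\le\|w(x)-w(y)\|$.

An *evaluation* at $z$ with $d\ge1$ digits returns an arbitrary vector within the *tolerance* $2^{-d}$ of $g(z)$, or equivalently of $w(z)$. Its cost is $d$. A *method* knows $n,\ell,\kappa_g,L_g,\sigma_g$. It chooses each pair $(z_t,d_t)$ as a measurable function of the earlier answers and of a random seed, and it finally returns a point $x$. Its own arithmetic is exact and free. The method is *tightening* if $d_1\le d_2\le\cdots$ in every run.

We define $W(n,\ell)$ as the infimum of all $W$ for which some method has the following two properties. It always satisfies $\sum_td_t\le W$. For every $g\in\mathcal G_n$ and every admissible way of answering, it returns $x$ with $\|w(x)\|\le2^{-\ell}$ with probability at least $1/2$. Restricting to tightening methods defines $W^\uparrow(n,\ell)$.

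**REMARK 2.1.** Each evaluation is paid for from scratch. An inner solver that is warm-started from an earlier evaluation lies outside this model.

### 2.1. Preliminaries.

**(a) Stretched evaluations.** Suppose that $\widehat w_x$ approximates $w(x)$, that $\|y-x\|\le h$ with $h>0$, and that $\gamma>0$ is given. Put

$$\theta=\min\{1,L_gh^2/\gamma\},\qquad z=x+(y-x)/\theta .$$

We evaluate $w(z)$ with tolerance $\min\{1/2,\gamma/(2\theta)\}$, call the answer $\widehat w_z$, and set $\widehat w_y=(1-\theta)\widehat w_x+\theta\widehat w_z$. Taylor expansion at $y$ gives

$$\|w(y)-(1-\theta)w(x)-\theta w(z)\|\le\frac{L_g}2\theta(1-\theta)\|z-x\|^2\le\frac{(1-\theta)L_gh^2}{2\theta}\le\frac\gamma2 .$$

Therefore the error and the number $d$ of digits used satisfy

$$\|\widehat w_y-w(y)\|\le\|\widehat w_x-w(x)\|+\gamma,\qquad d\le\max\{1,\ 2\log(h/\gamma)+\log(2L_g)\}.\tag{2.1}$$

The cost depends only on the relative accuracy $\gamma/h$ of the increment. This is the classical choice of a difference step for noisy functions; see, e.g., [5].

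**(b) Binary chains.** For an integer $t\ge1$, let $b(t)$ be the largest power of 2 dividing $t$, and let $s(t)=t-b(t)$. The *chain* of $t$ consists of the positive numbers among $t,s(t),s(s(t)),\dots$, as in Fenwick's tree [3]. Its last member is a power of 2. The value of $b$ at least doubles from each member to the next, so $t'+b(t')$ does not decrease along the chain. Hence

$$t'\le t<t'+b(t')\quad\text{for every $t'$ in the chain of $t$.}\tag{2.2}$$

If $t<2^k$, then the chain has at most $k$ members.

## 3. Upper bounds.

Both methods are built from cycles of chord steps, and they differ only in how the residuals are estimated. Put

$$c_g=\frac8{\sigma_g}\Big(2+\frac{L_g}2+\frac{8L_g}{\sigma_g}\Big)\ge16,\qquad\lambda_n=2\log(c_g\sqrt n).$$

We say that $x$ has *level* $J$ if $\|w(x)\|\le2^{-J}/(c_g\sqrt n)$. It suffices to reach level $\ell$. Throughout this section, $\ell\ge16n$.

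---

**Algorithm 1** A chord cycle of length $m$.

**Input:** a point $x_1$ of level $J\ge1$ and an integer $m\ge2$.
**Output:** a point $x_m$ of level $mJ$.

1. Set $\rho=2^{-J}$, $\eta=\rho/(c_g\sqrt n)$, and $R_t=\eta\rho^{t-1}$.
2. Evaluate $w$ with tolerance $\eta^2$ at $x_1$ and at $x_1+\eta e_i$, $1\le i\le n$. Let $\widehat w_1$ be the first answer and $B$ the resulting forward difference Jacobian.
3. **for** $t=1,\dots,m-1$ **do**
4. &emsp;If $t>1$, form an estimate $\widehat w_t$ of $w(x_t)$ by the rule of Section 3.2 or 3.3.
5. &emsp;Set $x_{t+1}=x_t-B^{-1}\widehat w_t$.
6. **end for**

---

### 3.1. Convergence of a cycle.

Each column of $B-w'(x_1)$ has norm at most $(2+L_g/2)\eta$. Consequently,

$$\|B-w'(x)\|\le\frac{\sigma_g\rho}8\quad\text{if }\|x-x_1\|\le\frac{8\eta}{\sigma_g},\qquad\text{and}\qquad\|B^{-1}\|\le\frac2{\sigma_g}.\tag{3.1}$$

Suppose that the estimates satisfy

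$$\|\widehat w_t-w(x_t)\|\le R_{t+1}/2.\tag{3.2}$$

We show by induction that $\|w(x_t)\|\le R_t$. If this bound and (3.2) hold up to the index $t$, then $\|\widehat w_r\|\le2R_r$ and $\|x_{r+1}-x_r\|\le4R_r/\sigma_g$ for $r\le t$. Since $\rho\le1/2$,

$$\|x_r-x_s\|\le8R_s/\sigma_g\qquad(1\le s\le r\le t+1).\tag{3.3}$$

Let $A$ be the mean of $w'$ over the segment from $x_t$ to $x_{t+1}$. Then

$$w(x_{t+1})=\big(w(x_t)-\widehat w_t\big)+(B-A)B^{-1}\widehat w_t .$$

By (3.1)–(3.3), each term has norm at most $R_{t+1}/2$. This completes the induction. As $R_m=\rho^m/(c_g\sqrt n)$, the point $x_m$ has level $mJ$.

To enter the first cycle, we need a point of a prescribed level $J_0\in[1,2)$. With the corresponding $\eta\le1/32$, we start at $x=0$ and repeat line 2 at the current point, followed by the damped step

$$x^+=x-\nu B^{-1}\widehat w,\qquad\nu=\min\{1,\sigma_g^2/(64L_g)\}.$$

If $\|w(x)\|\le R$ and $\eta\le R\le1$, then $\|\widehat w\|\le2R$, and (3.1) yields

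$$\|w(x^+)\|\le(1-\nu)R+\nu\eta^2+\frac{\nu R}4+\frac{8L_g\nu^2R^2}{\sigma_g^2}\le\Big(1-\frac\nu2\Big)R .$$

Thus $O(\log 2n)$ steps reach level $J_0$. All their evaluations have $2J_0+\lambda_n$ digits.

### 3.2. Tightening tolerances.

Let $\widehat w_t$ be a direct evaluation at $x_t$ with tolerance $\eta R_t$, that is, with $(t+1)J+\lambda_n$ digits. Then (3.2) holds because $\rho\ge2\eta$. The digits do not decrease within a cycle, and the next cycle begins with $2mJ+\lambda_n$ digits. So the method is tightening. With $k=m-1$, one cycle costs

$$\big(2n+\tfrac12k(k+3)\big)J+(n+k)\lambda_n .\tag{3.4}$$

Cycles of length 2 are Newton steps. Running them from the levels $\dots,J/4,J/2$ reaches any level $J\in[1,\ell]$ with total work at most

$$2(n+1)J+O(n\log^2\ell),\tag{3.5}$$

including the damped start.

Now take $k=\lceil2\sqrt n\rceil$ and $m=k+1$, so that $4(n+1)\le m^2\le16n\le\ell$. We reach level $\ell/m^2$ by (3.5) and then run two cycles of length $m$. Since $1/m+1/m^2\le1/k$, the work is at most

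$$\Big(\frac12+\frac{2n}k+\frac{k+3}2\Big)\ell+O(n\log^2\ell)\le(2\sqrt n+3)\ell+O(n\log^2\ell).$$

### 3.3. Unrestricted tolerances.

Let $m=2^k$ with $n+1\le m<2(n+1)$. For $1\le t<m$, write $b=b(t)$ and $s=s(t)$, and put $\gamma_t=\eta R_{t+b-1}$.

- If $s=0$, we evaluate $w(x_t)$ directly with tolerance $\gamma_t$. This takes $2bJ+\lambda_n$ digits, and for $t=1$ it is the evaluation in line 2.
- If $s>0$, we obtain $\widehat w_t$ from $\widehat w_s$ by a stretched evaluation with $\gamma=\gamma_t$ and $h=8R_s/\sigma_g$. This choice of $h$ is justified by (3.3) for the preceding steps. Since $\gamma_t/h=\sigma_g\rho^{2b}/(8c_g\sqrt n)$, at most $4bJ+O(\log2n)$ digits are needed by (2.1).

By (2.1), the error of $\widehat w_t$ is at most the sum of $\gamma_{t'}$ over the chain of $t$. By (2.2), this sum is at most $k\eta R_t$. Since $k\le c_g\sqrt n/2$, condition (3.2) holds.

For each $b=1,2,\dots,m/2$, there are $m/(2b)$ indices $t<m$ with $b(t)=b$, and exactly one of them has $s(t)=0$. Including the $n$ evaluations at $x_1+\eta e_i$, the cycle therefore costs at most

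$$\Big(2n+\sum_b(2m-2b)\Big)J+O(n\log2n)=\big(2n+2km-2(m-1)\big)J+O(n\log2n).$$

We reach level $J=\ell/m\ge1$ by (3.5) and then run one such cycle. The total work is at most

$$\Big(2k-2+\frac{4(n+1)}m\Big)\ell+O(n\log^2\ell).$$

Write $k=\log(n+1)+u$ with $0\le u<1$. By convexity, $2u+4\cdot2^{-u}\le4$, so the coefficient of $\ell$ is at most $2\log(n+1)+2$. We have proved the first half of (1.1).

**THEOREM 3.1.** *Under Assumption 1, for all $n\ge1$ and $\ell\ge16n$,*

$$W^\uparrow(n,\ell)\le(2\sqrt n+3)\ell+Cn\log^2\ell,\qquad W(n,\ell)\le\big(2\log(n+1)+2\big)\ell+Cn\log^2\ell .$$

*Both bounds are attained by deterministic methods that always succeed and whose tolerances are fixed in advance.*

**REMARK 3.2.** The first method is that of Shamanskii [9], with the precision graded as in [1]. The second combines it with a dyadic pattern of accuracies of the kind used in cascaded refinement [6] and in relaxed power series arithmetic [13]. Stretching makes this pattern usable for a nonlinear black box, at the price of doubling the digits. The next section shows that this factor 2 cannot be avoided in $\mathcal G_n$.

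## 4. Lower bounds.

Let $\ell\ge16n$, and consider a method with the two properties that define $W(n,\ell)$, for some budget $W$. We may assume that $W\le\ell^2/2$ and that $\ell$ exceeds a constant depending on $\kappa_g,L_g,\sigma_g$, since otherwise the bounds of Theorem 4.2 below are immediate. We let the method begin with $n+1$ unused evaluations of one digit. This adds $n+1$ to the work and preserves the tightening property. Put

$$N=\lceil\ell^2\rceil,\qquad\varepsilon=N^{-7},\qquad\Lambda=12\log N .$$

The number $T$ of evaluations satisfies $n+1\le T\le N$, and every $d_t$ is at most $N$.

Following Yao's principle [16], we run the method on a random input. As in the average case theory of noisy information [8], the input is Gaussian, so its conditional distribution is explicit.

### 4.1. A random mapping.

Let $\Phi(x)$ be the vector with the $(N+1)(2n+1)$ components

$$4^{-j},\qquad4^{-j}\sin(2^je_i^Tx),\qquad4^{-j}\cos(2^je_i^Tx)\qquad(0\le j\le N,\ 1\le i\le n).$$

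Summing over $j$ gives

$$\|\Phi(x)\|^2\le2(n+1),\qquad\|\Phi'(x)\|\le2,\qquad\|\Phi'(x)-\Phi'(y)\|\le\sqrt{N+1}\,\|x-y\|.$$

Let $\Xi$ be a matrix with $n$ rows and independent standard normal entries, and define

$$g(x)=\varepsilon\,\Xi\,\Phi(x).$$

We have $\mathbb E\|\Xi\|_F^2=n(N+1)(2n+1)\le N^2$. If $\|\Xi\|_F\le N^2$, then $\|g'\|\le2N^{-5}$, the Lipschitz constant of $g'$ is at most $N^{-4}$, and $\|g(0)\|\le1$. Hence $g\in\mathcal G_n$ for large $\ell$.

The $t$-th evaluation is answered by $g(z_t)+\varepsilon2^{-d_t}\zeta_t$, where the $\zeta_t$ are independent standard normal vectors. If inadmissible data would make the method undefined or cause it to exceed its budget, we stop it with output 0. For $T<t\le N+1$, we let $z_t$ be the output and continue formally with $d_t=1$.

Let $\mathcal F_t$ be generated by the seed and the first $t-1$ answers, so that $z_t$ and $d_t$ are $\mathcal F_t$-measurable. The likelihood of the answers is a product of Gaussian factors, although the evaluations are chosen adaptively. Therefore, given $\mathcal F_t$, the rows of $\Xi$ are independent and Gaussian, with mean $\Xi_t=\mathbb E[\Xi\mid\mathcal F_t]$ and common covariance

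$$\Sigma_t=\Big(I+\sum_{r<t}4^{d_r}\Phi(z_r)\Phi(z_r)^T\Big)^{-1}.$$

Put $v_t(x)=\|\Sigma_t^{1/2}\Phi(x)\|$. This function is positive, 2-Lipschitz in $x$, and nonincreasing in $t$. For every function $\psi=a^T\Phi$, the Cauchy–Schwarz inequality gives

$$|\psi(x)|\le v_t(x)\Big(\|a\|^2+\sum_{r<t}4^{d_r}\psi(z_r)^2\Big)^{1/2}.\tag{4.1}$$

Thus $v_t(x)$ is large whenever some $\psi$ is large at $x$ but hidden by the errors at all earlier points.

If $\|\Xi_t\|_F\le N^2$, let $c_t$ be the fixed point of the contraction $\varepsilon\Xi_t\Phi$. Otherwise let $c_t=0$. Define

$$u_t=\varepsilon v_t(c_t),\qquad G_t=(\Xi-\Xi_t)\Phi(c_t)/v_t(c_t).$$

Then $c_t$ and $u_t$ are $\mathcal F_t$-measurable, $u_t\le N^{-4}$, and $G_t$ is standard normal given $\mathcal F_t$.

We rank the evaluations by their digits and break ties by their indices. Let $S_s$ consist of the $\min\{n,s\}$ highest ranked indices among $1,\dots,s$. For $0\le j\le N$, choose $(\alpha,\beta)\in\mathbb R\times\mathbb R^n$ with $\alpha^2+\|\beta\|^2=1$ such that

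$$\chi_{s,j}(x)=\alpha+\sum_{i=1}^n\beta_i\sin\big(2^je_i^T(x-c_s)\big)$$

vanishes at $z_r$ for all $r\in S_s$. This is possible, in an $\mathcal F_s$-measurable way, because there are $n+1$ unknowns and at most $n$ homogeneous conditions. We have $|\chi_{s,j}|\le\sqrt{n+1}$. By the addition theorem for the sine, $\chi_{s,j}=a^T\Phi$ with $\|a\|=4^j$.

### 4.2. A typical run.

Let $\mathcal E$ be the event that the following statements hold for all $s,t\le N+1$ and $0\le j\le N$:

(i) $\|\Xi\|_F\le N^2$, $\|\Xi_t\|_F\le N^2$, $\|\zeta_t\|\le N$, and $\|G_t\|\le N$;

(ii) $|e_1^T(z_t-c_t-u_tG_t)|\ge N^{-2}u_t$;

(iii) if the coefficients of $\chi_{s,j}$ satisfy $\|\beta\|\ge1/2$, then $|\alpha+2^ju_s\beta^TG_s|\ge N^{-3}2^ju_s$.

By Markov's and Jensen's inequalities and $n\le\sqrt N$, statement (i) fails with probability $O(N^{-1/2})$. Conditioning on $\mathcal F_t$ or $\mathcal F_s$ and bounding the normal density, we see that each instance of (ii) fails with probability at most $N^{-2}$, and each instance of (iii) with probability at most $2N^{-3}$. Hence $\mathbb P(\mathcal E)=1-O(N^{-1/2})$.

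Replacing each $\zeta_t$ of norm greater than $N$ by zero gives admissible answers and does not change the run on $\mathcal E$. The method therefore succeeds on a part of $\mathcal E$ of probability at least $1/2-O(N^{-1/2})>0$. *We fix one such run.*

By (i), $g(c_t)-c_t=u_tG_t$. Since $x^*-c_t=g(x^*)-g(c_t)+u_tG_t$ and $\|g'\|\le2N^{-5}$, we obtain

$$\|x^*-c_t\|\le2Nu_t,\qquad\|x^*-c_t-u_tG_t\|\le4N^{-4}u_t,\qquad u_t\ge\tfrac12N^{-7}v_t(x^*).\tag{4.2}$$

The last inequality follows from the first because $v_t$ is 2-Lipschitz.

Define the nondecreasing sequence

$$D_t=\log\big(1/v_t(x^*)\big).$$

It measures the digits of $x^*$ that are known before the $t$-th answer. Indeed, (ii) and (4.2) give $\|w(z_t)\|\ge\frac12\|z_t-x^*\|\ge N^{-10}v_t(x^*)$. As the output $z_{T+1}$ has residual at most $2^{-\ell}$,

$$D_{T+1}\ge\ell-\Lambda.\tag{4.3}$$

### 4.3. The growth of the known digits.

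Let $t\le T+1$ and $1\le p\le N$. First suppose that $d_r\le p$ for all $r<t$. Applying (4.1) to the constant function $\psi=2^{-p}$ gives

$$D_t\le p+\Lambda.\tag{4.4}$$

Next let $1\le s<t$, and suppose only that $d_r\le p$ for all $r<t$ with $r\notin S_s$. Let $j$ be the largest integer in $[0,p/2]$ with $\omega:=2^ju_s\le N^{-4}$. It exists because $u_s\le N^{-4}$, and its maximality implies

$$\omega\ge\tfrac12\min\{2^{p/2}u_s,\ N^{-4}\}.\tag{4.5}$$

The coefficients of $\chi_{s,j}$ satisfy $|\alpha+\omega\beta^TG_s|\ge N^{-3}\omega$. For $\|\beta\|\ge1/2$ this is (iii). Otherwise it follows from $|\alpha|\ge\sqrt3/2$ and $\omega\|G_s\|\le N^{-3}$. Using (4.2) and $|\sin y-y|\le|y|^3/6$, we find

$$|\chi_{s,j}(x^*)|\ge N^{-3}\omega-4N^{-4}\omega-\tfrac16(2N\omega)^3\ge\tfrac12N^{-3}\omega .$$

Now apply (4.1) to $\psi=2^{-p}\chi_{s,j}$. Its coefficient vector has norm $2^{-p}4^j\le1$. The terms with $r\in S_s$ vanish, and each remaining term of the sum is at most $n+1$. The square root in (4.1) is therefore at most $N$. With (4.5) and (4.2), this yields

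$$v_t(x^*)\ge\tfrac12N^{-4}2^{-p}\omega\ge N^{-12}\min\{2^{-p/2}v_s(x^*),\ 2^{-p}\},$$

or equivalently

$$D_t\le\max\{p,\ D_s+p/2\}+\Lambda.\tag{4.6}$$

Note that $p$ may depend on the entire run, since (iii) holds for all $j$ simultaneously.

Let $t_1<\dots<t_n$ be the $n$ highest ranked indices among $1,\dots,T$, and put $t_{n+1}=T+1$. Let $d^*$ be the largest number of digits among the other evaluations. Define

$$\delta_0=d^*+2\Lambda,\qquad\delta_i=d_{t_i}+2\Lambda\quad(1\le i\le n),$$

$$y_0=0,\qquad y_i=(D_{t_i})_+\quad(1\le i\le n+1),\qquad p_{ij}=\max\{\delta_0,\delta_{i+1},\dots,\delta_{j-1}\}.$$

The indices $t_1,\dots,t_i$ all belong to $S_{t_i}$. We may therefore use $t=t_j$ and $p=p_{ij}-2\Lambda$ in (4.4) if $i=0$, and in (4.6) with $s=t_i$ if $i\ge1$. The result is

$$y_j\le\max\{p_{ij},\ y_i+p_{ij}/2\}\qquad(0\le i<j\le n+1).\tag{4.7}$$

### 4.4. Counting the work.

It remains to solve a problem about finite sequences.

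**LEMMA 4.1.** *Let $\delta_1,\dots,\delta_n\ge\delta_0>0$ and $0=y_0\le\dots\le y_{n+1}=Y$ satisfy (4.7), with $Y>0$. Then*

$$\sum_{i=0}^n\delta_i\ge\big(2\log(n+1)-5\big)Y .$$

*If in addition $\delta_1\le\dots\le\delta_n$, then $\sum_{i=0}^n\delta_i\ge(2\sqrt n-2)Y$.*

*Proof.* By homogeneity, we may take $\delta_0=2$. Condition (4.7) is equivalent to $p_{ij}\ge\min\{y_j,2(y_j-y_i)\}$. Let

$$\phi(\Delta)=0\quad(0\le\Delta\le1),\qquad\phi(\Delta)=2\Delta\log\Delta-2\Delta+2\quad(\Delta\ge1).$$

This function is convex, and

$$\phi(\Delta)-2\phi(\Delta/2)\le(2\Delta-2)_+.\tag{4.8}$$

Indeed, equality holds for $\Delta\le1$ and for $\Delta\ge2$, and on $[1,2]$ the inequality follows from convexity.

Let $I_q=[2^{-q}Y,2^{1-q}Y]$ for $q\ge1$, and define

$$\Psi(a,b)=\sum_{q\ge1}\phi\big(|[a,b]\cap I_q|\big).$$

The length $\Delta$ of any intersection $[y_i,y_j]\cap I_q$ is at most $y_j-y_i$ and at most $y_j/2$. Hence $2\Delta\le p_{ij}$. We claim that

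$$\sum_{i<r<j}(\delta_r-2)\ge\Psi(y_i,y_j).\tag{4.9}$$

If $j=i+1$, then $p_{ij}=2$, every $\Delta$ is at most 1, and both sides vanish. Otherwise choose $r$ with $i<r<j$ and $\delta_r=p_{ij}$. The point $y_r$ is interior to at most one interval $I_q$. By convexity and (4.8),

$$\Psi(y_i,y_j)-\Psi(y_i,y_r)-\Psi(y_r,y_j)\le(p_{ij}-2)_+=\delta_r-2 .$$

Induction on $j-i$ proves (4.9).

Since $\phi(\Delta)\ge2\Delta\log\Delta-2\Delta$ and $\sum_qq2^{-q}=2$, we have $\Psi(0,Y)\ge2Y\log Y-6Y$. With $u=(n+1)/Y$, inequality (4.9) now gives

$$\frac1Y\sum_{i=0}^n\delta_i\ge2\log(n+1)+2(u-\log u)-6 .$$

The first assertion follows because $u-\log u\ge1/2$ for all $u>0$.

For the second assertion, put $y_j'=\max\{y_j,2\}$. Taking $i=j-1$ in (4.7) gives $y_1'=2$ and $y_j'\le y_{j-1}'+1$. In particular, $Y\le n+2$. Taking $i=0$ and using monotonicity gives $\delta_{j-1}\ge y_j'$. Therefore $\delta_{n-k}\ge\max\{2,Y-k\}$ for $0\le k<n$, and

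$$\sum_{i=0}^n\delta_i\ge2(n+1)+\sum_{k\ge0}(Y-2-k)_+\ge2(n+1)+\tfrac12\big((Y-2)_+\big)^2 .$$

If $Y\ge2$, the right-hand side is at least $2n+Y^2/2-2Y\ge(2\sqrt n-2)Y$. If $Y<2$, it is at least $(n+1)Y\ge2\sqrt n\,Y$. ∎

In the run that we fixed, $Y\ge\ell-\Lambda$ by (4.3), and

$$\sum_{i=0}^n\delta_i\le W+(n+1)(1+2\Lambda).$$

For a tightening method, we also have $\delta_1\le\dots\le\delta_n$. Since $\Lambda=O(\log\ell)$, Lemma 4.1 gives the main result.

**THEOREM 4.2.** *Under Assumption 1, for all $n\ge1$ and $\ell\ge16n$,*

$$W^\uparrow(n,\ell)\ge(2\sqrt n-2)\ell-Cn\log\ell,\qquad W(n,\ell)\ge\big(2\log(n+1)-5\big)\ell-Cn\log\ell .$$

*These bounds apply to randomized methods that choose both the points and the tolerances adaptively. Together with Theorem 3.1, they prove (1.1).*

**REMARK 4.3.**

- The difficult mappings are contractions with a very small Lipschitz constant, whereas Theorem 3.1 allows any $\kappa_g$. For fixed $n$ and $\ell\to\infty$, knowing that $g$ is contractive can therefore save only an absolutely bounded number of final-accuracy evaluations.
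- The errors in the proof are independent and centered. They do not have to be chosen by an adversary.
- The proof uses mappings whose higher derivatives are not uniformly bounded. We make no claim about the leading constants for smoother classes.

## 5. Inexact Anderson acceleration.

The bounds (1.1) are informative when the number of digits is large compared with $n$. The residual estimates of Section 3.3, however, can be used in any dimension and with other outer iterations.

Inexact Anderson acceleration [15, Algorithm 2] requires estimates with

$$\|\widehat w_t-w_t\|\le\tau\|w_t\|,\qquad w_t=w(x_t),\quad0<\tau<1,\tag{5.1}$$

and uses $\widehat g_t=x_t+\widehat w_t$ in place of $g(x_t)$. If $\|w_t\|$ decays geometrically, then $K$ direct evaluations with this tolerance cost on the order of $K^2$. Suppose that $w_0\ne0$ and that the run satisfies

$$\mu^{t-s}\|w_s\|\le\|w_t\|\le M\|w_s\|\qquad(0\le s\le t\le K)\tag{5.2}$$

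for some $M\ge1$ and a known $\mu\in(0,1)$. The left inequality is Assumption 2 of [15], imposed here on the inexact run.

Assume that $\widehat w_0$ satisfies (5.1). For $t\ge1$, with $b=b(t)$ and $s=s(t)$, put

$$\gamma_t=\tau\mu^{2b}\|\widehat w_s\|/(4b).$$

If $s=0$, we evaluate $w(x_t)$ directly with tolerance $\min\{1/2,\gamma_t\}$. Otherwise we use a stretched evaluation from $x_s$ with $\gamma=\gamma_t$ and $h=\|x_t-x_s\|+\|\widehat w_s\|$.

Suppose that (5.1) holds for all indices below $t$, and let $t'$ belong to the chain of $t$. By (2.2), we have $0<t-s(t')<2b(t')$. Hence (5.2) and $\|\widehat w_{s(t')}\|\le2\|w_{s(t')}\|$ give

$$\gamma_{t'}\le\tau\|w_t\|/(2b(t')).$$

The numbers $b(t')$ are distinct powers of 2. Summing over the chain and using (2.1) proves (5.1) for $t$.

To count the work, note that $\|x_t-x_s\|\le(1+M)\|w_s\|/\sigma_g$ and $\|w_s\|\le\|\widehat w_s\|/(1-\tau)$. So $h$ is at most a constant multiple of $\|\widehat w_s\|$, and the $t$-th evaluation has at most

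$$4b\log(1/\mu)+2\log b+O(1)$$

digits. Here the constant also depends on $\tau$, $M$, and $\|w_0\|$. Finally, $\sum_{t\le K}b(t)\le\frac12K\log K+3K$ and $\sum_{t\le K}\log b(t)\le K$. This proves the following statement.

**THEOREM 5.1.** *Let $g$ satisfy Assumption 1, let $w_0\neq0$, and let $\widehat w_0$ satisfy (5.1). Run inexact Anderson acceleration of any depth with the estimates above, and suppose that (5.2) holds. Then (5.1) holds for all $t\le K$. Steps $1,\dots,K$ use one evaluation each, and their total work is at most*

$$2\log(1/\mu)\,K\log K+C'K,$$

*where $C'$ depends only on $L_g,\sigma_g,\tau,\mu,M$, and $\|w_0\|$.*

Only the pairs $(x_{t'},\widehat w_{t'})$ in the current chain need to be kept, so the additional storage is $O(\log K)$ vectors.

**Example 1.** The following numbers come from the formulas above; we have not run numerical experiments. In a cycle of length $m=16$, the leading terms of the digits requested at steps $t=1,\dots,15$ are, in units of $J$,

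$$
\begin{aligned}
\text{Section 3.2:}&\quad2,3,4,5,6,7,8,9,10,11,12,13,14,15,16&&(\text{sum }135),\\
\text{Section 3.3:}&\quad2,4,4,8,4,8,4,16,4,8,4,16,4,8,4&&(\text{sum }98).
\end{aligned}
$$

Table 5.1 shows how the difference grows with the dimension.

TABLE 5.1. *Work in units of one final-accuracy evaluation as $\ell\to\infty$, from (3.5) and (1.1).*

| $n$ | difference Newton | best tightening method | best method |
|---|---|---|---|
| 255 | 512 | 29 to 35 | 11 to 18 |
| 4095 | 8192 | 125 to 131 | 19 to 26 |
| 65535 | 131072 | 509 to 515 | 27 to 34 |

## 6. Conclusion.

We have determined the work needed to solve $n$ fixed point equations under Assumption 1 when an evaluation costs its number of correct digits. In the high-accuracy limit, it equals that of $2\sqrt n+O(1)$ final-accuracy evaluations if tolerances may only tighten, and that of $2\log_2n+O(1)$ evaluations otherwise. Both statements hold for contractive and non-contractive classes, and randomization does not improve them. The customary policy of tightening the tolerance is therefore far from optimal in this model. The exact additive constants remain open, as do the leading constants for mappings with more bounded derivatives.
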